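# Moderate and large deviations for the $L_p$ error of deconvolution kernel density estimators with ordinary smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For measurement errors that are ordinary smooth of order $\beta>1/2$, and under regularity, moment and bandwidth conditions, we find the exact exponential rates of moderate and large deviations of the $L_p$ error, $1\le p<\infty$, of the deconvolution kernel density estimator. The form of the rate changes at $p=2$. For $p=1$ the rate does not depend on the unknown density, and its constant is the value of an extremal problem for bounded periodic functions. For $\beta\ge1$ we prove that a square wave solves this problem, both for the Gaussian kernel and for a class of band-limited kernels that includes $\phi_K(t)=(1-t^2)_+^3$. For that class we give the constant in closed form for every $1\le p<2$, and show that, given a deviation, the error is locally a sinusoid.

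*MSC:* primary 62G07; secondary 60F10

## 1. Introduction

Suppose that we observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$, where $X$ has an unknown density $f_X$ and the error $\varepsilon$ is independent of $X$ with a known density. Write $f_Y$ for the density of $Y$, and $\phi_\varepsilon,\phi_K$ for the Fourier transforms of the error density and of a kernel $K$. With bandwidth $h=h_n$, the estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990) is

$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^n g_n\Big(\frac{x-Y_i}{h}\Big),\qquad g_n(y)=\frac1{2\pi}\int e^{-\mathbf ity}\frac{\phi_K(t)}{\phi_\varepsilon(t/h)}\,dt .$$

The error is ordinary smooth of order $\beta$ if $|\phi_\varepsilon(t)|$ decays like $|t|^{-\beta}$. In this case Fan (1991a) proved asymptotic normality, and Song (2010) obtained pointwise and uniform moderate deviations. Song's theorems have the same form as those of Gao (2003) for the classical estimator, with the kernel replaced by the limit of $h^\beta g_n$.

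We ask whether this parallel extends to the integrated error, and in particular to $\int|\hat f_n-f_X|$. For the classical estimator with a nonnegative kernel, the $L_1$ error has exponentially small tails (Devroye, 1983). Its large and moderate deviations were found by Louani (2000), Lei et al. (2003) and Gao (2008); see Dümbgen and Fatalov (2002) and Zaitsev (2018) for finer asymptotics. There the kernel is an approximate identity, so the estimator inherits its deviations from the empirical measure. But the limit of $h^\beta g_n$ has integral zero. It removes every slowly varying fluctuation of the empirical measure, and the classical mechanism disappears.

We show that oscillations on the scale of the bandwidth take its place. For example, take the error density $e^{-|x|}/2$ and the commonly used kernel $\phi_K(t)=(1-t^2)_+^3$. If $h\to0$ and $nh^5\to\infty$, then for every density $f_X$ with a finite moment of some order greater than one, and every $\lambda>0$,

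$$\lim_{n\to\infty}\frac1{nh^4}\log P\Big(\int|\hat f_n-f_X|>\lambda\Big)=-\Big(\frac43\Big)^6\pi^2\lambda^2. \tag{1.1}$$

Earlier work on global errors in deconvolution gives rates for the $L_p$ risk (Fan, 1991b; Rebelles, 2015) and exponential bounds in the supremum norm (Lounici and Nickl, 2011). The general $L_p$ inequalities of Goldenshluger and Lepski (2011) also apply to $\hat f_n$, and they already separate $p<2$ from $p>2$. They are upper bounds and do not identify the exponent. To our knowledge, the exact exponent has not been determined for any finite $p$.

As in Goldenshluger and Lepski (2011), we use Bousquet's inequality to reduce the upper bound to a maximal variance. The main work is to evaluate this variance exactly. For $p=1$ this means maximizing the output power of a linear filter over inputs bounded by one. Finite-horizon versions of that problem were considered by Wyner (1987) and Honig and Steiglitz (1992).

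Section 2 lists the conditions and states the results. Section 3 contains the proofs.

## 2. Assumptions and main results

Fix $1\le p<\infty$, let $1/p+1/q=1$, and put

$$\alpha=(1-2/p)_+,\qquad \rho=\begin{cases}p/(2-p),&p<2,\\ \infty,&p\ge2.\end{cases}$$

The first two conditions concern the distributions.

**(C1)** $\phi_\varepsilon$ is continuously differentiable and has no zeros. For some $c\ne0$ and $\beta>1/2$, $t^\beta\phi_\varepsilon(t)\to c$ and $\phi_\varepsilon'(t)=O(t^{-\beta-1})$ as $t\to+\infty$.

**(C2)** If $p<2$, then $f_Y\in L_\rho$ and $E|Y|^{1+\delta}<\infty$ for some $\delta\in(0,1]$. If $p\ge2$, then $f_Y$ is uniformly continuous.

The double exponential law and the Gamma laws with shape greater than $1/2$ satisfy (C1). Song (2010) takes the error density to be continuous and to vanish at infinity. This forces $\beta>1/2$ and makes $f_Y$ bounded and uniformly continuous. For $p=1$, (C2) is only a moment condition.

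The next two conditions concern the kernel, the bandwidth and the size $r_n>0$ of the deviation.

**(C3)** $K$ is symmetric and integrable, $\int K=1$, $\phi_K$ is locally absolutely continuous, and
$$\int\Big[(1+|t|)^\beta|\phi_K(t)|+(1+|t|)^{2\beta}\big(\phi_K(t)^2+\phi_K'(t)^2\big)\Big]dt<\infty .$$

**(C4)** $h\to0$, $nhr_n^2\to\infty$ and $r_n=o\big(h^{\min(1/p,\,1/q)}\big)$.

Define the limiting kernel and its squared gain by

$$C(y)=\frac1\pi\operatorname{Re}\int_0^\infty e^{\mathbf ity}\,\frac{t^\beta\phi_K(t)}{c}\,dt,\qquad m(t)=\frac{|t|^{2\beta}\phi_K(t)^2}{|c|^2},\qquad m_*=\max_t m(t).$$

For a periodic function $\psi$, of any period, let $\langle\psi\rangle$ be its mean. Let $[\psi]_q=\langle|\psi|^q\rangle^{1/q}$, the essential supremum if $q=\infty$. With suprema over real functions, set

$$\kappa_p=\begin{cases}\sup\{[C*\psi]_2^2:\ \psi\text{ periodic},\ [\psi]_q\le1\},&p<2,\\[2pt] \sup\{\|C*\psi\|_2^2:\ \|\psi\|_q\le1\},&p\ge2.\end{cases}$$

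By Parseval's identity $\kappa_p$ depends only on $m$, and $\kappa_2=m_*$. Finally, let

$$Z_n=h^\beta(\hat f_n-E\hat f_n),\qquad a_n=nh^\alpha r_n^2,\qquad I_p(\lambda)=\frac{\lambda^2}{2\kappa_p\|f_Y\|_\rho}.$$

**Theorem 2.1.** *Under* (C1)–(C4), *for every* $\lambda>0$,
$$\lim_{n\to\infty}\frac1{a_n}\log P\big(\|Z_n\|_p>\lambda r_n\big)=-I_p(\lambda).$$

Setting $p=\infty$ and $r_n=b_n/(nh)$ in these formulas gives the speed and rate in Theorem 2.2 of Song (2010). For $p\ge2$ only the maximum of $f_Y$ matters, and for $1<p<2$ the whole density does. For $p=1$ the density drops out, since $\|f_Y\|_1=1$.

To evaluate $\kappa_p$ for $p<2$ we use a shape condition.

**(C5)** $\beta\ge1$, and $s\mapsto\phi_K(\sqrt s)$ is nonnegative, nonincreasing and log-concave on $[0,\infty)$.

Under (C5), $m$ has a unique positive maximizer $t_0$. Put

$$\gamma_p=2[\cos]_p^2=2\left(\frac{\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma(1+p/2)}\right)^{2/p},\qquad\text{so that}\quad\gamma_1=\frac8{\pi^2}.$$

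**Theorem 2.2.** *Let* $1\le p<2$. *Under* (C3) *and* (C5),
$$0\le\kappa_p-\gamma_pm_*\le m(\sqrt8\,t_0)\le(8e^{-7})^\beta m_* .$$
*In particular,* $\kappa_p=\gamma_pm_*$ *if* $\phi_K(\sqrt8\,t_0)=0$.

For $\phi_K(t)=(1-t^2)_+^\nu$ we have $t_0^2=\beta/(\beta+2\nu)$. So the equality holds whenever $\beta\ge1$ and $1\le\nu\le7\beta/2$, which covers $\nu=2,3$ for all $\beta\ge1$.

For $p=1$, the bounded differences method (Devroye, 1991) gives an upper bound with $\|C\|_1^2\ge m_*$ in place of $\kappa_1$. Since $8e^{-7}<0.0073$, Theorem 2.2 gives $\kappa_1<0.82\,m_*$. That bound is therefore never sharp under (C5).

If $\phi_K$ does not vanish, higher harmonics contribute. For $p=1$ we can still find the exact value when the tail of $m$ is small.

**(C6)** $m$ is twice continuously differentiable on $(0,\infty)$, and $M_0(s)=m(t_0\sqrt s)/m_*$ satisfies $M_0''(s)\le30s^{-4}$ for $s\ge7.5$.

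**Theorem 2.3.** *Under* (C3), (C5) *and* (C6), *the supremum defining* $\kappa_1$ *is attained by a square wave* $\operatorname{sgn}\cos\omega x$, *and*
$$\kappa_1=\frac8{\pi^2}\max_{\omega>0}\sum_{k=1,3,5,\dots}\frac{m(k\omega)}{k^2}.$$
*The conditions hold for the Gaussian kernel and every* $\beta\ge1$.

For the Gaussian kernel, taking $\omega=t_0$ shows that $\kappa_1>\gamma_1m_*$. Hence the support condition for equality in Theorem 2.2 cannot be dropped.

The next result describes how a deviation occurs.

**Theorem 2.4.** *Let* $1\le p<2$ *and* $\lambda>0$, *and assume* (C1)–(C4). *The following limits hold in probability under* $P(\,\cdot\mid\|Z_n\|_p>\lambda r_n)$.

(a) *For every interval* $J$,
$$\frac{\int_J|Z_n|^p}{\int|Z_n|^p}\to\frac{\int_Jf_Y^\rho}{\int f_Y^\rho}.$$

(b) *If also* (C5) *holds and* $\phi_K(\sqrt8\,t_0)=0$, *then for every real* $\tau$,
$$r_n^{-1}\big\|Z_n(\cdot+\tau h)+Z_n(\cdot-\tau h)-2\cos(t_0\tau)Z_n\big\|_p\to0 .$$

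Part (a) says that the error is spread over the whole range of the data. Part (b) says that it asymptotically satisfies the functional equation of a sinusoid of wavelength $2\pi h/t_0$.

Deviations of fixed size from the true density are covered as well.

**Corollary 2.1.** *Assume* (C1)–(C3), $f_X\in L_p$, $h\to0$ *and* $nh^{2\beta+1}\to\infty$. *Then for every* $\lambda>0$,
$$\lim_{n\to\infty}\frac1{nh^{2\beta+\alpha}}\log P\big(\|\hat f_n-f_X\|_p>\lambda\big)=-I_p(\lambda).$$

In the example of Section 1 we have $\beta=2$, $c=1$, $t_0=1/2$ and $m_*=(3/4)^6/16$. So Theorem 2.2 and Corollary 2.1 give (1.1). For $p>2$ we leave $\kappa_p$ as the squared norm of a convolution operator, and we do not treat supersmooth errors.

## 3. Proofs of the main results

We take $h\le1$, and $A$ denotes positive constants not depending on $n$. For a function $D$ write $D_h=h^{-1}D(\cdot/h)$. Let $C_n(y)=h^\beta g_n(-y)$, which is real. For $\psi\in L_q$,

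$$\int\psi Z_n=\frac1n\sum_{i=1}^n\xi_i(\psi),\qquad \xi_i(\psi)=(C_{n,h}*\psi)(Y_i)-E(C_{n,h}*\psi)(Y).$$

Put $v_n(\psi)=h^\alpha E\xi_1(\psi)^2$. Theorem 2.1 needs three lemmas.

**Lemma 3.1.** *Under* (C1)–(C4), $C_n\to C$ *in* $L_s$ *for all* $1\le s\le\infty$, $\int C=0$, *and* $E\|Z_n\|_p=O((nh)^{-1/2})=o(r_n)$.

**Proof.** The function $C_n$ is a Fourier integral of $u_n\phi_K$, where $u_n(t)=h^\beta/\phi_\varepsilon(t/h)$. By (C1),
$$|u_n(t)|\le A(h+|t|)^\beta,\qquad |u_n'(t)|\le A(h+|t|)^{\beta-1},$$
and $u_n(t)\to t^\beta/c$ for $t>0$. Dominated convergence gives $C_n\to C$ uniformly.

Since $2\beta-2>-1$, (C3) shows that $u_n\phi_K$ and its derivative are bounded in $L_2$. Hence $\int(1+y^2)C_n^2\le A$, and so $\int_{|y|>R}|C_n|\le AR^{-1/2}$. This gives convergence in $L_1$, and thus in every $L_s$. The Fourier transform of $C$ vanishes at zero, so $\int C=0$.

Let $e_j(x)=\int|C_n(y)|^jf_Y(x+hy)\,dy$. Then $EZ_n(x)^2\le e_2(x)/(nh)$. If $p<2$, (C2) gives $\int(1+|x|)^{1+\delta}e_2\le A$. By Hölder's inequality,
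$$E\|Z_n\|_p^p\le(nh)^{-p/2}\int e_2^{p/2}\le A(nh)^{-p/2}\Big(\int(1+|x|)^{-(1+\delta)\rho}dx\Big)^{1-p/2},$$
and the last integral is finite. If $p\ge2$, Rosenthal's inequality gives
$$E|Z_n(x)|^p\le A\big[(nh)^{-p/2}e_2(x)^{p/2}+(nh)^{1-p}e_p(x)\big].$$
Here $e_2$ is bounded in $L_1\cap L_\infty$, $e_p$ is bounded in $L_1$, and $nh\to\infty$. Integration completes the proof. □

We use the following inequality of Bousquet (2002). Let $\mathscr F$ be a countable class of functions with $E\xi(Y)=0$, $|\xi|\le U$ and $E\xi(Y)^2\le\sigma^2$ for all $\xi\in\mathscr F$. Let $W=\sup_{\xi\in\mathscr F}\sum_{i\le n}\xi(Y_i)$. Then for $x>0$,

$$P(W\ge EW+x)\le\exp\Big(-\frac{x^2}{2n\sigma^2+4U\,EW+2Ux/3}\Big). \tag{3.1}$$

**Lemma 3.2.** *Assume* (C1)–(C4), *and let* $v,\lambda>0$.

(a) *If the symmetric sets* $\Psi_n$ *are uniformly bounded in* $L_q$ *and* $\limsup_n\sup_{\Psi_n}v_n(\psi)\le v$, *then*
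$$\limsup_n\frac1{a_n}\log P\Big(\sup_{\psi\in\Psi_n}\int\psi Z_n>\lambda r_n\Big)\le-\frac{\lambda^2}{2v}.$$

(b) *If* $\psi_n$ *is bounded in* $L_q$ *and* $v_n(\psi_n)\to v$, *then* $a_n^{-1}\log P(\int\psi_nZ_n>\lambda r_n)\to-\lambda^2/(2v)$.

**Proof.** By Hölder's inequality, $|\xi_i(\psi)|\le U_n=Ah^{-1/q}$. Since $1/q-\alpha=\min(1/p,1/q)$, (C4) gives $U_nh^\alpha r_n\to0$. It also gives $a_n\to\infty$.

For (a), the supremum may be taken over a countable subset of $\Psi_n$, because $L_p$ is separable. Lemma 3.1 gives $EW=o(nr_n)$. With $x=\lambda nr_n-EW$, the denominator in (3.1) is at most $2nh^{-\alpha}(v+o(1))$, which proves (a).

For (b), a Taylor expansion gives, for every real $\theta$,
$$\frac1{a_n}\log E\exp\Big(\frac{\theta a_n}{r_n}\int\psi_nZ_n\Big)=\frac n{a_n}\log Ee^{\theta h^\alpha r_n\xi_1(\psi_n)}\to\frac{\theta^2v}2 .$$
Now apply the Gärtner–Ellis theorem. □

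The next lemma transfers inequalities for periodic functions to the line. Its weight and second kernel are needed only for Theorem 2.4.

**Lemma 3.3.** *Let* $p<2$, $f_Y\in L_\rho$, $h\to0$, *and* $D^i_n\to D^i$ *in* $L_1$ *for* $i=1,2$. *Suppose that*
$$[D^1*\psi_1+D^2*\psi_2]_2^2\le\mu_1[\psi_1]_q^2+\mu_2[\psi_2]_q^2 \tag{3.2}$$
*whenever* $\psi_1,\psi_2$ *have a common period. Let* $w$ *be a step function with finitely many jumps. Then*
$$\limsup_n\sup_{\|\psi_1\|_q,\|\psi_2\|_q\le1}\int\Big(\sum_iD^i_{n,h}*(w\psi_i)\Big)^2f_Y\le(\mu_1+\mu_2)\|w^2f_Y\|_\rho .$$

**Proof.** Since $2/q+1/\rho=1$, the Hölder and Young inequalities give, for all $h$,
$$\int(D_h*\psi)^2|f|\le\|D\|_1^2\|\psi\|_q^2\|f\|_\rho .$$
Also $[D*\psi]_2\le\|D\|_1[\psi]_q$ for periodic $\psi$. So, at the cost of arbitrarily small changes in the integral and in $\mu_1,\mu_2$, we may make two replacements. We replace $D^i_n$ by a fixed $D^i$ supported in $[-R,R]$. We replace $f_Y$ by a finite sum $f=\sum_jf_j1_{J_j}$, where $f_j\ge0$ and the $J_j$ are disjoint compact intervals containing no jump of $w$.

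Let $J_j^+$ be the $Rh$-neighbourhood of $J_j$, and $l_j$ its length. For small $h$ these intervals are disjoint, and $w$ equals a constant $w_j$ on $J_j^+$. Extend the restriction of $\psi_i$ to $J_j^+$ periodically. This does not change $D_h^i*\psi_i$ on $J_j$. As (3.2) is invariant under dilation,
$$\int_{J_j}\Big(\sum_iD^i_h*(w\psi_i)\Big)^2\le w_j^2\,l_j^{1/\rho}\sum_i\mu_i\|\psi_i1_{J_j^+}\|_q^2 .$$
Multiply by $f_j$, sum over $j$, and apply Hölder's inequality with exponents $\rho$ and $q/2$. The sum is at most $(\mu_1+\mu_2)\big(\sum_j(w_j^2f_j)^\rho l_j\big)^{1/\rho}$, which tends to $(\mu_1+\mu_2)\|w^2f\|_\rho$. □

**Proof of Theorem 2.1.** We have $\|Z_n\|_p=\sup_{\|\psi\|_q\le1}\int\psi Z_n$. By Lemma 3.2 it suffices to prove
$$\limsup_n\sup_{\|\psi\|_q\le1}v_n(\psi)\le\kappa_p\|f_Y\|_\rho, \tag{3.3}$$
and to find sequences $\psi_n$ in the unit ball with $\lim v_n(\psi_n)$ arbitrarily close to the right side.

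Let $p<2$. Lemma 3.3 with $D^1_n=C_n$, $D^2_n=0$ and $w=1$ gives (3.3). For the other direction, take a bounded periodic $\psi$ with $[\psi]_q\le1$, and a continuous compactly supported $\chi$ with $\|\chi\|_q<1$. Put $\psi_n(x)=\chi(x)\psi(x/h)$. Then $\|\psi_n\|_q\le1$ for large $n$, and
$$(C_{n,h}*\psi_n)(x)-\chi(x)(C*\psi)(x/h)\to0\quad\text{uniformly in }x.$$
Moreover $\langle C*\psi\rangle=0$, because $\int C=0$. The Riemann–Lebesgue lemma for periodic functions gives $v_n(\psi_n)\to[C*\psi]_2^2\int\chi^2f_Y$. The supremum of this limit over $\psi$ and $\chi$ is $\kappa_p\|f_Y\|_\rho$.

Let $p\ge2$, and let $x_0$ maximize $f_Y$. The map $\psi\mapsto\psi_n=h^{-1/q}\psi((\cdot-x_0)/h)$ is an isometry of $L_q$ onto itself, and
$$h^\alpha E(C_{n,h}*\psi_n)(Y)^2=\int(C_n*\psi)(y)^2f_Y(x_0+hy)\,dy .$$
By Young's inequality, $\|(C_n-C)*\psi\|_2\le\|C_n-C\|_{2p/(p+2)}\|\psi\|_q$. This proves (3.3). For fixed bounded and compactly supported $\psi$, the mean of $(C_{n,h}*\psi_n)(Y)$ is $O(h^{1/p})$. Hence $v_n(\psi_n)\to\|f_Y\|_\infty\|C*\psi\|_2^2$, and such $\psi$ are dense in $L_q$. □

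We turn to the constants. From now on, $k$ runs over the positive odd integers. We write a real periodic function as $\psi(x)=\sum_t\hat\psi(t)e^{\mathbf itx}$, so that $[C*\psi]_2^2=\sum_tm(t)|\hat\psi(t)|^2$. Define

$$S(t)=\frac{8(1+t^2)\cos^2(\pi t/2)}{\pi^2(1-t^2)^2}=\frac8{\pi^2}(1+t^2)\prod_{k\ge3}\Big(1-\frac{t^2}{k^2}\Big)^2,$$

and note that $S(1)=1$.

**Lemma 3.4.** *For* $1\le p<2$ *and every real periodic* $\psi$, $\ \sum_tS(t)|\hat\psi(t)|^2\le\gamma_p[\psi]_q^2$.

**Proof.** Let $F(x)=\pi^{-1}\int_0^\pi\psi(x+y)e^{-\mathbf iy}dy$. Its Fourier coefficient at $t$ has modulus
$$|\hat\psi(t)|\,\frac{2|\cos(\pi t/2)|}{\pi|t-1|}.$$
Since $|\hat\psi(-t)|=|\hat\psi(t)|$, it follows that $2\langle|F|^2\rangle=\sum_tS(t)|\hat\psi(t)|^2$.

The function $|\cos|$ has period $\pi$. So for a suitable phase $\theta=\theta(x)$,
$$|F(x)|=\frac1\pi\int_0^\pi\psi(x+y)\cos(y+\theta)\,dy\le[\cos]_p\Big(\frac1\pi\int_0^\pi|\psi(x+y)|^qdy\Big)^{1/q},$$
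with the usual reading if $q=\infty$. As $q>2$, we get $[F]_2\le[F]_q\le[\cos]_p[\psi]_q$. □

**Lemma 3.5.** *For* $0\le\eta\le0.02$ *and* $0\le s\le8$,
$$S(\sqrt s)\Big(1+2\eta\,\frac{s-1}{s+1}\Big)\ge se^{-(1-\eta)(s-1)}.$$
*For* $\eta=0$, *the difference of the two sides is at least a positive constant times* $(s-1)^2$.

**Proof.** The inequality is strict at $s=0$. For $s>0$, let $\Delta(s)$ be the logarithm of the left side divided by the right side. With $\theta=(1-2\eta)/(1+2\eta)$,
$$\Delta'(s)=\frac1{s+\theta}-\frac1s+1-\eta-\sum_{k\ge3}\frac2{k^2-s}.$$
This function is strictly concave on $(0,9)$. We have $\Delta(1)=0$, and $\Delta'(1)=0$ because $\sum_{k\ge3}(k^2-1)^{-1}=1/4$. Also $\Delta(8)>0$, because
$$S(\sqrt8)=\frac{72\cos^2(\pi\sqrt2)}{49\pi^2}>0.01>8e^{-6.86}.$$
Thus $\Delta'$ is positive somewhere in $(1,8)$. By concavity, $\Delta''(1)>0$ and $\Delta'<0$ on $(0,1)$. On $(1,8)$, $\Delta'$ changes sign at most once, from positive to negative. Hence $\Delta>0$ on $(0,8]\setminus\{1\}$. Together with $\Delta''(1)>0$, this gives both assertions. □

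**Proof of Theorem 2.2.** The function
$$\psi(x)=[\cos]_p^{1-p}\,|\cos t_0x|^{p-1}\operatorname{sgn}\cos t_0x$$
has $[\psi]_q=1$ and $\hat\psi(\pm t_0)=[\cos]_p$. Hence $\kappa_p\ge\gamma_pm_*$.

Let $M_0(s)=m(t_0\sqrt s)/m_*$ and $G(s)=se^{1-s}\le1$. By (C5), $\log M_0(s)-\beta\log s$ is concave. It lies below $-\beta\log s$, with equality at $s=1$, so $-\beta$ is a supergradient at $1$. Therefore
$$M_0\le G^\beta\le G. \tag{3.4}$$
This gives the last inequality of the theorem. Since $m$ is nonincreasing on $[t_0,\infty)$, Lemma 3.5 with $\eta=0$ yields
$$m(t)\le m_*S(t/t_0)+m(\sqrt8\,t_0)\quad\text{for all }t.$$
Sum against $|\hat\psi(t)|^2$, apply Lemma 3.4 to $\psi(\cdot/t_0)$, and use $[\psi]_2\le[\psi]_q$. □

For Theorem 2.3 we replace $S$ by a majorant that touches $m$ at all odd harmonics. The interpolation formula is classical (see Vaaler, 1985), and the use of an interpolant to certify optimality follows Cohn and Kumar (2007). We combine it with the triangle inequality for covariances of bounded signals. Constraints of that kind go back to McMillan (1955), and were applied to spectra by Shamai and Bar-David (1989).

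**Proof of Theorem 2.3.** The square wave $\operatorname{sgn}\cos\omega x$ has $[C*\psi]_2^2=8\pi^{-2}\sum_km(k\omega)/k^2$. It therefore suffices to find one $\omega$ for which this value is an upper bound for $\kappa_1$. We use
$$\sum_{k\ge3}k^{-2}<0.234,\qquad\sum_{k\ge3}k^{-4}<0.0147,\qquad\sum_{k\ge3}k^{-6}<0.00145 .$$

*Step 1: the frequency.* On $[1,\infty)$, $M_0$ is nonnegative and nonincreasing, so $M_0'\to0$ along some sequence tending to infinity. Integrating (C6) gives $0\le-M_0'(s)\le10s^{-3}$ for $s\ge7.5$. Hence $\Xi(b)=\sum_kM_0'(k^2b)$ is continuous on $[0.98,1]$, and $\Xi(1)\le0$.

Let $b_1=0.98^{1/\beta}\ge0.98$. As $\phi_K$ is nonincreasing, $M_0(b)\ge b^\beta\ge0.98$ on $[b_1,1]$. The concavity used for (3.4) gives
$$M_0'(b_1)\ge M_0(b_1)\,\beta(1/b_1-1)\ge-0.98\log0.98>0.019 .$$
On the other hand, $\sum_{k\ge3}|M_0'(k^2b_1)|<0.016$. So $\Xi(b)=0$ for some $b\in[b_1,1]$.

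Put $\omega=t_0\sqrt b$ and $M(s)=m(\omega\sqrt s)/m(\omega)=M_0(bs)/M_0(b)$. Since $30/0.98^3<32$,
$$\sum_kM'(k^2)=0,\qquad\text{and}\qquad M''(s)\le\frac{32}{s^4},\quad0\le-M'(s)\le\frac{32}{3s^3}\quad(s\ge8). \tag{3.5}$$
Thus $\eta=M'(1)$ lies in $[0,0.016]$. By log-concavity again,
$$M(s)\le G(s)^\beta e^{\eta(s-1)}\le se^{-(1-\eta)(s-1)}\qquad(s\ge0). \tag{3.6}$$

*Step 2: the majorant.* Define
$$V(x)=\sum_k\big[M(k^2)(\pi-x)\cos kx-2kM'(k^2)\sin kx\big],\qquad H(t)=\frac4{\pi^2}\int_0^\pi V(x)\cos tx\,dx .$$
With $s=t^2$, termwise integration gives
$$H(t)=\frac8{\pi^2}\cos^2\frac{\pi t}2\,\sum_k\Big[M(k^2)\frac{s+k^2}{(s-k^2)^2}+\frac{2k^2M'(k^2)}{s-k^2}\Big].$$
By (3.5), $H(0)=8\pi^{-2}\sum_kM(k^2)/k^2$. We claim that $H(t)\ge M(t^2)$ for all $t$. By continuity we may assume that $t$ is not an odd integer.

If $s\le8$, the terms with $k\ge3$ are nonnegative. The term $k=1$ contributes the left side of Lemma 3.5, so the claim follows from (3.6).

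If $s>8$, use the identity
$$\frac8{\pi^2}\cos^2\frac{\pi t}2\sum_k\frac{s+k^2}{(s-k^2)^2}=1 .$$
It gives $H(t)-M(s)=8\pi^{-2}\cos^2(\pi t/2)\sum_kB_k$, where, with $z=k^2$,
$$\begin{aligned}B_k&=\big(M(z)-M(s)\big)\frac{s+z}{(s-z)^2}+\frac{2zM'(z)}{s-z}\\&=\frac{M(z)-M(s)}{s-z}-2z\,\frac{M(s)-M(z)-M'(z)(s-z)}{(s-z)^2}.\end{aligned}$$
Since $M(s)\le M(8)<0.01$, the first line gives $B_1\ge0.99/s$. For $k\ge3$ use the second line, whose first term is nonnegative. On $[8,\infty)$ we have $M''(x)\le4x^{-3}=(2/x)''$. So the last fraction is at most the corresponding fraction for $2/x$, which is $2/(sz^2)$. Hence
$$\sum_{k\ge3}B_k\ge-\frac4s\sum_{k\ge3}k^{-2}>-\frac{0.94}s,$$
and the claim follows.

*Step 3: a sign property of $V$.* We show that $N(x)=-\int_0^xy^2V'(y)\,dy$ is nonnegative on $[0,\pi]$ and vanishes at $\pi$.

We have $V(\pi)=0$ and $\int_0^\pi xV(x)\,dx=-2\pi\sum_kM'(k^2)=0$. Integration by parts gives $N(\pi)=0$.

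Let $V_0(x)=(\pi-x)\cos x$. By (3.5) and (3.6),
$$|V'-V_0'|\le\sum_{k\ge3}(1+\pi k)M(k^2)+2\eta+\sum_{k\ge3}2k^2|M'(k^2)|<0.04+0.032+0.314<0.4 .$$
The function $-V_0'(x)=\cos x+(\pi-x)\sin x$ is at least $1$ on $[0,\pi/2]$. On $[\pi/2,2\pi/3]$ it is at least $\pi/(2\sqrt3)-1/2>0.4$. So $V'\le0$, and hence $N\ge0$, on $[0,2\pi/3]$.

On $[2\pi/3,\pi]$ we have $V(x)\le(\pi-x)(\cos x+0.4)\le0$. Therefore
$$N(x)=\int_x^\pi y^2V'(y)\,dy=-x^2V(x)-2\int_x^\pi yV(y)\,dy\ge0 .$$

*Step 4: the upper bound.* Let $\psi$ be periodic with $|\psi|\le1$, and put
$$d(x)=1-\langle\psi(\cdot)\psi(\cdot+x)\rangle=1-\sum_t|\hat\psi(t)|^2\cos tx,\qquad Q(x)=\int_0^xd(y)\,dy .$$
The inequality $u_1u_2+u_2u_3-u_1u_3\le1$ holds at the vertices of $[-1,1]^3$, and hence on the whole cube. It gives $d(x)\le d(y)+d(x-y)$. Integrating over $0\le y\le x$ gives $xd(x)\le2Q(x)$.

Now integrate by parts twice. The boundary terms vanish because $V(\pi)=N(\pi)=Q(0)=0$ and $N(x)=O(x^3)$. Thus
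$$\int_0^\pi V(x)d(x)\,dx=\int_0^\pi N'(x)\frac{Q(x)}{x^2}\,dx=\int_0^\pi N(x)\frac{2Q(x)-xd(x)}{x^3}\,dx\ge0 .$$
By Step 2,
$$\sum_tM(t^2)|\hat\psi(t)|^2\le\sum_tH(t)|\hat\psi(t)|^2=H(0)-\frac4{\pi^2}\int_0^\pi V(x)d(x)\,dx\le H(0).$$
Rescaling $\psi$ gives $\kappa_1\le m(\omega)H(0)=8\pi^{-2}\sum_km(k\omega)/k^2$, as required.

*Step 5: the Gaussian kernel.* Conditions (C3) and (C5) are immediate, and $M_0=G^\beta$. For $s\ge7.5$ we have $G\le e^{-2}$, so $\beta^2G^\beta\le G$. Therefore
$$s^4M_0''(s)\le s^4\beta^2(1-1/s)^2G(s)^\beta\le s^3(s-1)^2e^{1-s}.$$
The right side decreases on $[7.5,\infty)$ and is less than $27$ at $7.5$. So (C6) holds. □

**Proof of Theorem 2.4.** Let $\Omega_n=\{\|Z_n\|_p>\lambda r_n\}$. By Theorem 2.1, it suffices to show that the intersection of $\Omega_n$ with each exceptional event has an exponential rate strictly greater than $I_p(\lambda)$. Fix $\zeta>0$.

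(a) Let $B$ be $J$ or its complement, and let $\pi_B=\int_Bf_Y^\rho/\int f_Y^\rho$. For $\theta>0$ put $w=(1+\theta1_B)^{1/p}$. If $\Omega_n$ occurs and $\int_B|Z_n|^p\ge(\pi_B+\zeta)\int|Z_n|^p$, then
$$\|wZ_n\|_p>\lambda r_n\big(1+\theta(\pi_B+\zeta)\big)^{1/p}.$$
Also $\|w^2f_Y\|_\rho=\|f_Y\|_\rho\big(1+2\theta\pi_B/p+O(\theta^2)\big)$. By Lemmas 3.2(a) and 3.3, the rate of this event is at least
$$I_p(\lambda)\big(1+2\theta\zeta/p+O(\theta^2)\big),$$
which exceeds $I_p(\lambda)$ for small $\theta$.

(b) Let $T_hz=z(\cdot+\tau h)+z(\cdot-\tau h)-2\cos(t_0\tau)z$. The operator $T_1$ has the multiplier $\ell(t)=2\cos t\tau-2\cos t_0\tau$, which vanishes at $\pm t_0$. The function $m$ vanishes for $|t|\ge\sqrt8\,t_0$. So by (3.4) and the second assertion of Lemma 3.5, there is $A>0$ such that
$$m(t)\big(1+\ell(t)^2/A\big)\le m_*S(t/t_0)\quad\text{for all }t.$$
By the Cauchy–Schwarz inequality, for $\theta>0$,
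$$|\hat\psi_1+\theta\ell\hat\psi_2|^2\le(1+\ell^2/A)\big(|\hat\psi_1|^2+A\theta^2|\hat\psi_2|^2\big).$$
Lemma 3.4 and Theorem 2.2 now give (3.2) with $D^1=C$, $D^2=\theta T_1C$, $\mu_1=\kappa_p$ and $\mu_2=A\theta^2\kappa_p$.

Furthermore, $C_{n,h}*T_h\psi=(T_1C_n)_h*\psi$, and
$$\|Z_n\|_p+\theta\|T_hZ_n\|_p=\sup_{\|\psi_1\|_q,\|\psi_2\|_q\le1}\int(\psi_1+\theta T_h\psi_2)Z_n .$$
By Lemmas 3.2(a) and 3.3, the event $\Omega_n\cap\{\|T_hZ_n\|_p>\zeta r_n\}$ has rate at least $I_p(\lambda+\theta\zeta)/(1+A\theta^2)$. This exceeds $I_p(\lambda)$ for small $\theta$. □

**Proof of Corollary 2.1.** Take $r_n=h^\beta$. Condition (C4) holds because $nh^{2\beta+1}\to\infty$ and $\beta>1/2\ge\min(1/p,1/q)$. Theorem 2.1 gives the assertion with $E\hat f_n$ in place of $f_X$. Since $E\hat f_n=K_h*f_X\to f_X$ in $L_p$ and $I_p$ is continuous, the change of centring does not affect the limit. □
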